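# How long does a mean teacher follow natural gradient descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Klochkov (2025) showed that mean teacher unlearning with loss weight $\alpha$ stays within $O(\alpha\log(1/\alpha))$ of damped natural gradient descent, provided that the sum $\tau$ of the step sizes is bounded. We determine how far this horizon can be extended for full batches, smooth convex losses, and divergences whose curvature is a bounded Lipschitz Hessian. If a near-minimizer lies within distance $R$ of the start, the error is at most $\alpha\exp(O(R\sqrt{\log\tau}))$ in every dimension. For fixed $R\ge4$, it therefore stays below $\sqrt\alpha$ up to $\tau=\exp(c\log^2(1/\alpha))$. This is sharp: at $\tau=\exp(C\log^2(1/\alpha))$ the error can be $\Omega(\log^{-2}(1/\alpha))$. Our example uses the negative log-unlikelihood loss and the KL penalty in a linear two-token model of dimension $O(\log\tau)$. It has nine pretraining examples and a large forget set whose features are not uniformly bounded, although the average loss is uniformly smooth.

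## 1. Introduction

Many unlearning methods minimize a loss that discourages memorization, plus a divergence that keeps other predictions in place. Klochkov (2025) measures this divergence against a moving average of past models, the mean teacher of Tarvainen & Valpola (2017), and pairs it with the negative log-unlikelihood loss (NLUL; see also Welleck et al., 2020). When the loss has a small weight $\alpha$, Theorem 3.1 of that paper places the iterates within $O(\alpha\log(1/\alpha))$ of damped natural gradient descent (NGD; Amari, 1998).

That theorem requires the sum $\tau$ of the NGD step sizes, which we call the *horizon*, to be bounded. A bounded horizon is generally too short to minimize the loss. This leaves open whether the two methods produce the same model when they run for longer.

For convex losses, earlier work suggests two opposite answers. Small gradient steps with a fixed preconditioner do not expand perturbations (Hardt et al., 2016), and moving teachers have been analyzed by treating the Fisher matrix as locally constant (Zhang & Ba, 2026). This suggests a bound that holds for all time. On the other hand, Vansover-Hager et al. (2026) show that mirror descent with a well-conditioned regularizer can amplify a perturbation by $e^{\Omega(\tau)}$. This suggests a horizon of order $\log(1/\alpha)$.

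We show that neither answer is correct when the Fisher matrix is a bounded Lipschitz Hessian, as in linear softmax models. For a smooth convex loss with a near-minimizer at bounded distance, the worst-case horizon is quasi-polynomial, $\exp(\Theta(\log^2(1/\alpha)))$. The lower bound holds for the combination of mean teacher, NLUL and KL used by Klochkov (2025). Both methods start at the same point, so the error that grows is one that they create themselves.

## 2. Set-up and description of the methods

Fix a contraction parameter $\kappa>0$, damping $\lambda\ge0$ and momentum $\mu\in[0,1)$. Starting from $\theta_{-1}=\theta_0'=\theta_0\in\mathbb R^d$, the full-batch mean teacher performs the updates
$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta\{\alpha\nabla L(\theta_t)+\nabla_\theta\mathcal D(\theta_t,\theta_t')+\lambda(\theta_t-\theta_t')\}+\mu(\theta_t-\theta_{t-1}),\\
\theta_{t+1}'&=(1-\eta\kappa)\theta_t'+\eta\kappa\theta_{t+1}.
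\end{aligned}
$$
Set $\bar\kappa=\kappa/(1-\eta\kappa)$, $\gamma=\eta\bar\kappa\alpha$ and $\bar\lambda=\lambda+(1-\mu)\bar\kappa$. Let $H$ be the curvature of the divergence $\mathcal D$, and write $H_\lambda=H+\lambda I$. The corresponding NGD is
$$
\bar\theta_{t+1}=\bar\theta_t-\gamma H_{\bar\lambda}(\bar\theta_t)^{-1}\nabla L(\bar\theta_t),\qquad\bar\theta_0=\theta_0 .
$$
This is the recursion in the proof of Klochkov (2025). The statement there evaluates the gradient one step earlier.

**Condition 2.1.** There is a constant $K\ge1$ such that:

1. $L$ is convex, $\nabla L$ is $K$-Lipschitz, $\|\nabla L\|\le K$, and $L(\theta_0)-\inf L\le K$.
2. $H=\nabla^2\Psi$ for some function $\Psi$, $0\preceq H\preceq KI$, and $H$ is $K$-Lipschitz in operator norm.
3. $\|\nabla_\theta\mathcal D(\theta,\theta')-H(\theta)(\theta-\theta')\|\le K\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

For $\lambda>0$, this implies the regularity condition of Klochkov (2025) with another constant. We allow $H$ to be singular, since only the damped matrix is inverted. We say that the problem has *radius $R$ at horizon $\tau$* if some $\theta^\star$ satisfies
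$$
\|\theta^\star-\theta_0\|\le R,\qquad L(\theta^\star)\le\inf L+1/\tau .
$$

Our main example is a *linear two-token model*. The log-odds $h_j(\theta)$ on each example $j$ are affine in $\theta$. On the forget set $D_f$, they are the log-odds of the token to be forgotten. Let $D_{pt}$ be the pretraining set and $\psi(h)=\log(1+e^h)$. Then NLUL is the convex function
$$
L(\theta)=\frac1{|D_f|}\sum_{j\in D_f}\psi(h_j(\theta)).
$$
The penalty $\mathcal D(\theta,\theta')=KL(p_\theta\,\|\,p_{\theta'})$, averaged over $D_{pt}$, satisfies
$$
\nabla_\theta\mathcal D(\theta,\theta')=\nabla^2\Psi(\theta)(\theta-\theta'),\qquad\Psi(\theta)=\frac1{|D_{pt}|}\sum_{j\in D_{pt}}\psi(h_j(\theta)).\tag{1}
$$

Throughout, positive constants $c,C,c_0,C_0,\dots$ and the meaning of "sufficiently small" depend only on $K,\kappa,\lambda,\mu$.

## 3. The horizon of the natural gradient approximation

**Theorem 3.1.** *Suppose that 1) Condition 2.1 holds, 2) $\eta,\alpha$ are sufficiently small, 3) the problem has radius $R\ge1$ at horizon $\tau\ge2$. Then*
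$$
\max_{t\le\tau/\gamma}\|\theta_t-\bar\theta_t\|\le\alpha\exp\big(CR\sqrt{\log\tau}\big).
$$
*If $H$ is constant, then 1) and 2) alone give $\sup_t\|\theta_t-\bar\theta_t\|\le C\alpha$.*

Our main result shows that the exponent is sharp in both $R$ and $\tau$.

**Theorem 3.2.** *There are constants $c_0,C_0$ for which the following holds. Suppose that 1) $\eta,\alpha$ are sufficiently small, 2) $C_0\log(1/\alpha)\le\log\tau\le\log^3(1/\alpha)$, 3) $4\le R\le c_0\sqrt{\log\tau}$. Then there is a linear two-token model of dimension $O(\log\tau)$, with nine pretraining examples, a finite forget set and a starting point, such that:*

- *NLUL and the KL penalty satisfy Condition 2.1 with $K=2$, and the problem has radius $R$ at horizon $\tau$;*
- *at $T=\lfloor\tau/\gamma\rfloor$,*
$$
\|\theta_T-\bar\theta_T\|\ge c\min\Big\{\alpha\exp\big(cR\sqrt{\log\tau}\big),\ \frac{R^2}{\log\tau}\Big\}.
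$$

*The same lower bound holds for $\mathcal D(\theta_T,\bar\theta_T)^{1/2}$.*

The last sentence means that the gap is visible in the predictions on pretraining data. The proofs are in Appendices A and B.

**Corollary 3.3.** *Let $K\ge2$, let $\eta,\alpha$ be sufficiently small, and let $4\le R\le\sqrt{\log(1/\alpha)}$. Consider the problems that satisfy Condition 2.1 and have radius $R$ at horizon $\tau\ge2$.*

1. *If $\log\tau\le cR^{-2}\log^2(1/\alpha)$, then $\max_{t\le\tau/\gamma}\|\theta_t-\bar\theta_t\|\le\sqrt\alpha$ for every such problem.*
2. *If $\log\tau=CR^{-2}\log^2(1/\alpha)$, then this maximum is at least $cR^4/\log^2(1/\alpha)$ for some such problem.*

*Proof.* The first claim follows by substitution in Theorem 3.1. For large $C$, the second choice of $\tau$ meets the assumptions of Theorem 3.2 and makes the first term of the minimum at least one. ∎

In particular, at $R=\sqrt{\log(1/\alpha)}$ the methods can end a constant distance apart after a horizon polynomial in $1/\alpha$.

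### Where the exponent comes from

We view both methods as inexact mirror descents, following the known connection with NGD (Raskutti & Mukherjee, 2015; Gunasekar et al., 2021). With a convex loss, an error is amplified only when the metric changes, and the metric changes only when the model moves. The amplification is therefore at most exponential in the length of the path, and this length is $O(R\sqrt{\log\tau})$.

For the lower bound, we need a path of this length along which the error grows at a constant rate per unit length. We fit a long path into a small ball by moving through the coordinates in turn. This idea appears in the path length lower bounds of Gupta et al. (2021). Along the path, we rotate both the error and the Fisher matrix.

A rotating plane driven by a clock variable is also the mechanism of Vansover-Hager et al. (2026), the closest earlier construction. Their theorem turns an initial perturbation $\epsilon$ into $\Omega(\min\{\epsilon e^{c\tau},\log^{-3}(1/\epsilon)\})$. Their regularizer depends on the horizon and has no uniform bound on its third derivative. Here the nonlinear part of the geometry comes from nine fixed logistic examples, and Theorem 3.1 rules out such fast growth.

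### Limitations

We do not prove a matching lower bound for horizons shorter than a power of $1/\alpha$, in fixed dimension, or with uniformly bounded forget features. For fixed $R$, the gap we obtain is of order $\log^{-2}(1/\alpha)$ rather than constant. The upper bound does not cover mini-batches, nonconvex losses or general nonlinear networks.

## A. Proof of Theorem 3.1

We write both methods as mirror descents with small relative errors. We then bound the lengths of their paths and compare them.

**Notation.** As in Klochkov (2025), $O_\le(x)$ is a quantity of norm at most $x$. Assume $\eta\kappa\le1/2$, so that $\eta\bar\kappa\le1$ and $\gamma\le\alpha$. Put $\Phi=\Psi+\frac{\bar\lambda}2\|\cdot\|^2$. Then $cI\preceq\nabla^2\Phi\preceq CI$, and $\nabla\Phi$ is a bi-Lipschitz bijection of $\mathbb R^d$.

An *orbit* is any sequence of pairs $(\theta_t,z_t)$. Its gradients are $g_t=\nabla L(\theta_t)$, and its residuals $e_t$ are defined by
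$$
\nabla\Phi(z_{t+1})=\nabla\Phi(z_t)-\gamma g_t+e_t .
$$

### A.1. Both methods are inexact mirror descents

**Lemma A.1.** *The iterates of either method extend to an orbit with $z_0=\theta_0$ and*
$$
\|\theta_{t+1}-\theta_t\|\le C\gamma\|g_t\|,\qquad\|\theta_t-z_t\|\le C\alpha\|g_t\|,\qquad\|e_t\|\le C\alpha\gamma\|g_t\|^2.\tag{2}
$$

*Proof.* For NGD take $z_t=\bar\theta_t$. Then
$$
e_t=\nabla\Psi(\bar\theta_{t+1})-\nabla\Psi(\bar\theta_t)-H(\bar\theta_t)(\bar\theta_{t+1}-\bar\theta_t),\tag{3}
$$
which has norm at most $C\gamma^2\|g_t\|^2$.

For the mean teacher, put $u_t=\theta_t-\theta_t'$, $v_t=\theta_t-\theta_{t-1}$ and $\hat u_t=u_t+\frac\mu{1-\mu}v_t$. We show by induction that
$$
\|\hat u_t\|\le C_1\alpha\|g_t\|,\qquad\|v_t\|\le C_2\eta\alpha\|g_t\|,
$$
where $C_1=\frac4{\kappa(1-\mu)}$ and $C_2=\frac{4+4C_1(K+\lambda)}{1-\mu}$. Both vectors vanish at $t=0$.

Suppose the bounds hold at $t$. Then $\|u_t\|\le2C_1\alpha\|g_t\|$ for small $\eta$. The updates read $v_{t+1}=\mu v_t-\eta q_t$ and $u_{t+1}=(1-\eta\kappa)(u_t+v_{t+1})$, where
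$$
q_t=\alpha g_t+H_\lambda(\theta_t)u_t+O_\le(C\alpha^2\|g_t\|).
$$
For small $\alpha$, we have $\|q_t\|\le\frac{1-\mu}2C_2\alpha\|g_t\|$. Hence $\|v_{t+1}\|\le\frac{1+\mu}2C_2\eta\alpha\|g_t\|$. Also,
$$
\begin{aligned}
\hat u_{t+1}&=\hat u_t-\frac{\eta q_t}{1-\mu}-\eta\kappa(u_t+v_{t+1})\\
&=\Big((1-\eta\kappa)I-\frac{\eta H_\lambda(\theta_t)}{1-\mu}\Big)\hat u_t-\frac{\eta\alpha g_t}{1-\mu}+O_\le\big(C(\eta+\alpha)\eta\alpha\|g_t\|\big),
\end{aligned}
$$
so $\|\hat u_{t+1}\|\le(1-\eta\kappa/2)C_1\alpha\|g_t\|$. Finally, $\|g_{t+1}\|\ge(1-KC_2\eta\alpha)\|g_t\|$. For small $\alpha$, this factor exceeds both $1-\eta\kappa/2$ and $(1+\mu)/2$. This closes the induction and proves the first bound in (2).

Set $\theta_{-1}'=\theta_0$ and define $z_t$ by
$$
\nabla\Phi(z_t)=\nabla\Psi(\theta_{t-1}')+\lambda\theta_{t-1}'+\bar\kappa(\theta_t-\mu\theta_{t-1}).
$$
Then $z_0=\theta_0$. Since $\theta_t'-\theta_{t-1}'=\eta\bar\kappa u_t$, the right side is within $C(\|u_t\|+\|v_t\|)$ of $\nabla\Phi(\theta_t)$. This gives the second bound. Taking differences in $t$ gives
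$$
e_t=\nabla\Psi(\theta_t')-\nabla\Psi(\theta_{t-1}')-\eta\bar\kappa\nabla_\theta\mathcal D(\theta_t,\theta_t').\tag{4}
$$
By Condition 2.1, $\|e_t\|\le3K\eta\bar\kappa\|u_t\|^2$, which gives the third bound. ∎

**Lemma A.2.** *Each of these two orbits satisfies*
$$
L(z_{t+1})\le L(z_t)-c\gamma\|g_t\|^2.\tag{5}
$$
*Consequently, $\sum_t\gamma\|g_t\|^2\le C$ and $\sum_t\|e_t\|\le C\alpha$. If the problem has radius $R\ge1$ at horizon $\tau\ge2$, and $T\le\tau/\gamma$, then*
$$
\sum_{t<T}\gamma\|g_t\|\le CR\sqrt{\log\tau}.
$$

*Proof.* We have $z_{t+1}-z_t=M_t^{-1}(-\gamma g_t+e_t)$, where $M_t$ is an average of Hessians of $\Phi$. By (2), $\|e_t\|\le C\alpha\gamma\|g_t\|$ and $\|\nabla L(z_t)-g_t\|\le C\alpha\|g_t\|$. Smoothness of $L$ now gives (5) for small $\alpha$.

Let $B(x,z)=\Phi(x)-\Phi(z)-\langle\nabla\Phi(z),x-z\rangle$, $B_t=B(\theta^\star,z_t)$ and $E_t=L(z_t)-\inf L$. Then
$$
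B_{t+1}-B_t=\langle-\gamma g_t+e_t,z_t-\theta^\star\rangle+B(z_t,z_{t+1}).
$$
Convexity and smoothness at $\theta_t$ give
$$
\langle g_t,z_t-\theta^\star\rangle\ge E_t-1/\tau-\tfrac K2\|z_t-\theta_t\|^2.
$$
Moreover, $\|z_t-\theta^\star\|\le C(1+B_t)$ and $B(z_t,z_{t+1})\le C\gamma^2\|g_t\|^2$. Therefore
$$
1+B_{t+1}+\gamma E_t\le(1+C\gamma\|g_t\|^2)(1+B_t)+\gamma/\tau .
$$
Since $\sum_t\gamma\|g_t\|^2\le C$ and $B_0\le CR^2$, we obtain first $B_t\le CR^2$ for $t\le T$, and then $\sum_{t<T}\gamma E_t\le CR^2$. Summation by parts in (5) yields
$$
\sum_{t<T}(1+\gamma t)\gamma\|g_t\|^2\le C\Big(E_0+\sum_{t<T}\gamma E_t\Big)\le CR^2.
$$
We conclude by Cauchy–Schwarz, since $\sum_{t<T}\gamma/(1+\gamma t)\le C\log\tau$. ∎

### A.2. Comparing two orbits

**Lemma A.3.** *For any two orbits $(\theta_t,z_t)$ and $(\tilde\theta_t,\tilde z_t)$, put*
$$
d_t=\|\theta_t-z_t\|+\|\tilde\theta_t-\tilde z_t\|,\qquad\Lambda_t=\gamma\|g_t\|+\gamma\|\tilde g_t\|+\|e_t\|.
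$$
*Then, with all sums over $t<T$,*
$$
\|z_T-\tilde z_T\|\le Ce^{C\sum\Lambda_t}\Big(\|z_0-\tilde z_0\|+\sum\|e_t-\tilde e_t\|+\Big(\sum\gamma d_t^2\Big)^{1/2}\Big).
$$
*If $H$ is constant, the exponential factor can be omitted.*

*Proof.* Let $|v|_t^2=v^\top\nabla^2\Phi(z_t)^{-1}v$, $P_t=\nabla\Phi(z_t)-\nabla\Phi(\tilde z_t)$ and $g=g_t-\tilde g_t$. Because $H$ is Lipschitz,
$$
\nabla^2\Phi(z_t)^{-1}P_t=\theta_t-\tilde\theta_t+O_\le(d_t+C|P_t|_t^2).
$$
A convex function with $K$-Lipschitz gradient satisfies $\langle g,\theta_t-\tilde\theta_t\rangle\ge\|g\|^2/K$ (Nesterov, 2004, Theorem 2.1.5). For small $\gamma$, it follows that
$$
\begin{aligned}
|P_t-\gamma g|_t^2&\le|P_t|_t^2-\frac{2\gamma}K\|g\|^2+2\gamma\|g\|(d_t+C|P_t|_t^2)+C\gamma^2\|g\|^2\\
&\le(1+C\Lambda_t)|P_t|_t^2+K\gamma d_t^2 .
\end{aligned}
$$
Since $\|z_{t+1}-z_t\|\le C\Lambda_t$, we also have $|\cdot|_{t+1}\le e^{C\Lambda_t}|\cdot|_t$. Hence
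$$
|P_{t+1}|_{t+1}\le e^{C\Lambda_t}\Big(\sqrt{|P_t|_t^2+K\gamma d_t^2}+C\|e_t-\tilde e_t\|\Big).
$$
Iterate this using $\sqrt{(X+\sqrt Y)^2+Z}\le X+\sqrt{Y+Z}$ for $X,Y,Z\ge0$. If $H$ is constant, the remainder $C|P_t|_t^2$ and the change of norm both disappear. ∎

To prove Theorem 3.1, apply Lemma A.3 to the two methods. By Lemmas A.1 and A.2, the bracket is at most $C\alpha$, the exponent is at most $CR\sqrt{\log\tau}$, and $\|\theta_T-z_T\|\le C\alpha$. The leading constant can be absorbed into the exponent. ∎

## B. Proof of Theorem 3.2

The construction has five stages.

1. A simple loss brings the two methods almost to rest, at distance $\Theta(\alpha)$ from each other.
2. We draw two diverging curves from these positions.
3. We build a convex loss whose gradients move a model along either curve.
4. We show that each method follows its own curve.
5. We replace the loss by NLUL.

Recovering a convex function from a prescribed curve is an idea from the Euclidean theory of self-contracted curves (Durand-Cartagena & Lemenant, 2019). Here one function must serve two curves.

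**Parameters.** Lemma B.2 will fix constants $A\ge2$ and $\varepsilon\in(0,1)$, independently of $R,\tau,\alpha$. Set
$$
n=\Big\lfloor\frac{\log\tau}{3A+10}\Big\rfloor,\quad\delta=\frac R{4\sqrt n},\quad\zeta=e^{-n},\quad\rho=e^{-(A+3)n},\quad\omega=\rho^2\zeta^3 .
$$
Taking $c_0$ small makes $\delta$ smaller than any required constant. Taking $C_0$ large ensures $\zeta\le\alpha^4$. Since $\delta^2\ge1/n\ge\log^{-3}(1/\alpha)$, the ratio $\alpha/\delta^2$ is also as small as required.

**The model.** Write $\theta=(a,b,y,w,x)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R^{n+1}$, where $\mathbb C$ carries the real inner product of $\mathbb R^2$. We start at $\theta_0=(0,0,i\varepsilon\delta,0,0)$. The nine pretraining examples have log-odds
$$
h_0=-2+a+b,\qquad h_j=-2+\langle y,e^{\pi ij/2}\rangle+\langle w,e^{\pi ij/4}\rangle,\quad j=1,\dots,8 .
$$
Their features have norm $\sqrt2$. By (1), parts 2 and 3 of Condition 2.1 hold with $K=2$.

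The function $\Phi$ is the sum of a function of $(a,b)$, a function $\Phi_2(y,w)$, and $\frac{\bar\lambda}2\|x\|^2$. Replacing $j$ by $j+4$ shows that $\Phi_2$ is even in $w$. Summation over the eighth roots of unity gives $\sum_{j\ge1}(h_j+2)=0$ and
$$
\sum_{j\ge1}(h_j+2)^2=4(|y|^2+|w|^2),\qquad\sum_{j\ge1}(h_j+2)^3=6\langle y,w^2\rangle.\tag{6}
$$
Thus
$$
\Phi_2=\text{const}+\frac{k_2}2(|y|^2+|w|^2)+\frac{k_3}2\langle y,w^2\rangle+\mathcal R,\tag{7}
$$
where $k_2=\bar\lambda+\frac49\psi''(-2)$ and $k_3=\frac29\psi'''(-2)>0$. The remainder $\mathcal R$ is smooth, even in $w$, and of fourth order at zero. Near zero, therefore,
$$
\|\nabla^2_{ww}\mathcal R\|\le C(|y|+|w|)^2,\qquad\|\nabla^2_{wy}\mathcal R\|\le C|w|(|y|+|w|).\tag{8}
$$

### Stage 1: creating a gap

Let $\varphi(t)=\int_0^1(t-u)_+\,du$ and $\varphi_\rho(t)=\rho\varphi(t/\rho)$, so that $\varphi_\rho'(t)=\min\{1,t_+/\rho\}$. Define
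$$
\xi=1+\frac{1-a}\zeta,\qquad L_0(\theta)=\varphi(1-a)+\omega\varphi_\rho(\xi).
$$
Run each method on $L_0$ until the first step $T_1$ at which its iterate has $1-a\le\zeta$. This step may differ between the methods.

**Lemma B.1.** *We have $\gamma T_1\le Cn$. For $t\le T_1$, both $\theta_t$ and $z_t$ have $|b|\le3/2$ and keep the initial values of $y,w,x$. The point $z_{T_1}$ has $|a-1|\le2\zeta$. Its $b$-coordinates, $b_+$ for NGD and $b_-$ for the mean teacher, satisfy*
$$
c\alpha\le\beta:=\tfrac12(b_+-b_-)\le C\alpha .
$$

*Proof.* The coordinates $y,w,x$ stay fixed, because $L_0$ does not depend on them and the divergence does not couple them to $(a,b)$. The loss $L_0$ satisfies Condition 2.1 with $K=2$, so (2) and (5) apply. Write $a_t,b_t$ for the coordinates of the iterate. From $L_0(z_t)\le L_0(\theta_0)$ and (2), we get $a_t\ge-C\alpha$.

For $t<T_1$, the norm $\|g_t\|=\min\{1,1-a_t\}+\omega/\zeta$ is within a factor of two of $1-a_t$. By (2),
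$$
1-a_{t+1}\ge\tfrac12(1-a_t),\qquad c(1-a_t)^2\le L_0(z_t)\le C(1-a_t)^2 .
$$
Now (5) gives $L_0(z_{t+1})\le(1-c\gamma)L_0(z_t)$, so $1-a_t\le Ce^{-c\gamma t}$. It follows that $\gamma T_1\le Cn$ and $0<1-a_{T_1}\le\zeta$. By (2), $z_{T_1}$ has $|a-1|\le2\zeta$. Also, the first step $t_1$ with $a_{t_1}\ge1/2$ satisfies $t_1<T_1$ and $\gamma t_1\le C$.

Consider
$$
I(a,b)=\partial_b\Phi=\tfrac19\psi'(-2+a+b)+\bar\lambda b .
$$
Since $\partial_bL_0=0$, the change $I(z_t)-I(\theta_0)$ is the sum of the $b$-coordinates $e_j^b$, $j<t$. By Lemma A.2 and (2), $|I(a_t,b_t)-I(0,0)|\le C\alpha$. The mean value theorem then gives
$$
a_t+b_t=\vartheta_ta_t+O_\le(C\alpha),\qquad\vartheta_t\in[c,1].
$$
This proves the bound on $b$. Let $h^t=h_0(\theta_t)$, and let $\hat h^t=h_0(\theta'_t)$ be the teacher's log-odds. Up to step $T_1$, both lie in $[-3,-1/2]$, where $\psi'''\ge c$. Moreover, $\hat h^{t_1}-\hat h^0\ge c$.

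The residuals of the two methods have opposite signs. For NGD, (3) gives
$$
9e_t^b=\int_{h^t}^{h^{t+1}}\big(\psi''(u)-\psi''(h^t)\big)\,du\ge0 .
$$
For the mean teacher, $\hat h^t-\hat h^{t-1}=\eta\bar\kappa(h^t-\hat h^t)$, so $\hat h^t$ lies between $\hat h^{t-1}$ and $h^t$. By (1) and (4),
$$
9e_t^b=\int_{\hat h^{t-1}}^{\hat h^t}\big(\psi''(u)-\psi''(h^t)\big)\,du\le-c\eta(h^t-\hat h^t)^2 .
$$
Since $\sum_{t=1}^{t_1}\eta\bar\kappa(h^t-\hat h^t)\ge c$, Cauchy–Schwarz gives
$$
\sum_{t=1}^{t_1}\eta(h^t-\hat h^t)^2\ge\frac c{\eta t_1}\ge c\alpha.
$$
Hence $c\alpha-C\zeta\le I(1,b_+)-I(1,b_-)\le C\alpha+C\zeta$. The claim follows because $c\le\partial_bI\le C$ and $\zeta\le\alpha^4$. ∎

### Stage 2: two diverging curves

Put
$$
\nu=\frac{k_3\varepsilon\delta}{4k_2},\qquad r(s)=\varepsilon\beta(1-e^{-3s})e^{\nu s},\qquad\beta_s=\beta e^{-s}.
$$
Let $S$ be the largest $s\le n$ with $r(s)\le\delta^2$. We may assume that $\nu\le1/2$ and $2\beta\le\delta^2$. Then $S\ge1$ and
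$$
r(S)\ge\min\{\delta^2,\tfrac12\varepsilon\beta e^{\nu n}\}\ge c\min\Big\{\frac{R^2}{\log\tau},\ \alpha e^{cR\sqrt{\log\tau}}\Big\}.\tag{9}
$$

Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. For integer $k$ and $s\in[k,k+1]$, set
$$
\chi(s)=\cos\frac{\pi(s-k)}2\,\mathbf e_k+\sin\frac{\pi(s-k)}2\,\mathbf e_{k+1}.
$$
This unit vector is $\pi/2$-Lipschitz in $s$. The product $\langle\chi(s),\chi(s+u)\rangle$ is nonnegative, is at least $1-\pi^2u^2/8$, and vanishes for $|u|\ge2$.

For $\sigma=\pm$ and $s\in[0,S]$, define
$$
\Gamma_\sigma(s)=\Big(1,\ \ \frac{b_++b_-}2+\sigma\beta_s,\ \ i\varepsilon\delta e^{2is},\ \ \sigma r(s)e^{is},\ \ \delta\int_0^s\chi\Big).
$$
Dots denote derivatives in $s$. Put
$$
p_\sigma(s)=\frac d{ds}\nabla\Phi(\Gamma_\sigma(s)),\qquad V_\sigma(s)=\langle p_\sigma(s),\dot\Gamma_\sigma(s)\rangle,\qquad q(\Delta)=\frac{1-e^{-A\Delta}}A .
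$$

**Lemma B.2.** *The constants $A,\varepsilon$ can be chosen so that, for sufficiently small $\delta$, all signs $\sigma,\tilde\sigma$, and all $s,\tilde s\in[0,S]$ with $\Delta=\tilde s-s$,*
$$
\langle p_\sigma(s),\Gamma_{\tilde\sigma}(\tilde s)-\Gamma_\sigma(s)\rangle\ge V_\sigma(s)q(\Delta)+c\delta^2\big(\min\{\Delta^2,1\}+\beta^2\mathbf 1_{\sigma\ne\tilde\sigma}\big).
$$

*Proof.* Assume $\delta\le\varepsilon\le1$. The constants $C$ and $M$ in this proof do not depend on $\varepsilon$ or $A$. Let $m(s)=(\beta_s^2+r(s)^2)^{1/2}\le2\delta^2$. From $\dot r=\nu r+3\varepsilon\beta e^{(\nu-3)s}$, we get
$$
|\dot r|+|\ddot r|+|\dot m|\le Cm,\qquad0\le r\dot r\le\nu r^2+3\varepsilon^2\beta_s^2.\tag{10}
$$
The $x$-part of $\Gamma_\sigma$ has speed $\delta$. The remaining part has speed and diameter at most $C\varepsilon\delta$. The velocity $\dot\Gamma_\sigma$ is $C\delta$-Lipschitz.

*Equal signs.* Let $J$ be the left side and $V=V_\sigma(s)$. For some constant $M$, the bounds above and Taylor's formula give
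$$
\bar\lambda\delta^2\le V\le M\delta^2,\qquad J\ge V\Delta-M\delta^2\Delta^2.\tag{11}
$$
For $\Delta\ge0$, the $x$-part contributes
$$
\bar\lambda\delta^2\int_0^\Delta\langle\chi(s),\chi(s+u)\rangle\,du\ge\tfrac12\bar\lambda\delta^2\min\{\Delta,1\}
$$
to $J$. The remaining part contributes at least $-C\varepsilon^2\delta^2\min\{\Delta,1\}$. For small $\varepsilon$, therefore,
$$
J\ge\tfrac14\bar\lambda\delta^2\min\{\Delta,1\}\qquad(\Delta\ge0).\tag{12}
$$
Set $\Delta_0=\bar\lambda/(6M)$ and $A=8M/(\bar\lambda\Delta_0)$. There are three cases.

- If $\Delta\le0$, then $q(\Delta)\le\Delta-A\Delta^2/2$. By (11), $J-Vq\ge M\delta^2\Delta^2$.
- If $0\le\Delta\le\Delta_0$, then $\Delta-q(\Delta)\ge\frac13\min\{A\Delta^2,\Delta\}\ge\Delta^2/(3\Delta_0)$. Again (11) gives $J-Vq\ge M\delta^2\Delta^2$.
- If $\Delta\ge\Delta_0$, then $q\le1/A$. By (12), $J-Vq\ge\bar\lambda\Delta_0\delta^2/8$.

Thus $J-Vq\ge c_1\delta^2\min\{\Delta^2,1\}$.

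*Opposite signs.* Let $w(s)=r(s)e^{is}$ and $W(s)=\nabla_w\Phi_2(i\varepsilon\delta e^{2is},w(s))$. Since $\Phi_2$ is even in $w$, the left side is now $J+Q(\tilde s)$, where
$$
Q(\tilde s)=2\,\partial_b^2\Phi(\Gamma_\sigma(s))\,\beta_s\beta_{\tilde s}-2\langle\dot W(s),w(\tilde s)\rangle .
$$
The gradient of $\frac12\langle y,w^2\rangle$ in $w$ is $y$ times the conjugate of $w$. Hence (7) gives $W=(k_2+ik_3\varepsilon\delta)w+\nabla_w\mathcal R$. Using (8) and $\dot w=(\dot r+ir)e^{is}$, we obtain $|\dot W|\le Cm$ and
$$
\langle\dot W,w\rangle\le(k_2+C\delta^2)r\dot r-(k_3\varepsilon\delta-C\delta^2)r^2 .
$$
The negative term comes from the rotation of the Fisher matrix, and it is what allows $r$ to grow.

Fix $\varepsilon$ so that (12) holds and $12k_2\varepsilon^2\le\bar\lambda$. Then take $\delta$ small. By (10) and the choice of $\nu$,
$$
Q(s)\ge\bar\lambda\beta_s^2+\tfrac12k_3\varepsilon\delta r^2\ge c_2\delta m^2,\qquad m=m(s).
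$$
If $|\Delta|\le1$, then (10) and $m\le2\delta^2$ give
$$
|Q(\tilde s)-Q(s)|\le Cm^2|\Delta|\le\frac{c_1}2\delta^2\Delta^2+\frac{Cm^4}{\delta^2}\le\frac{c_1}2\delta^2\Delta^2+\frac{c_2}2\delta m^2 .
$$
This proves the claim in this case, because $m\ge c\beta$. Indeed, $\beta_s\ge\beta/e$ for $s\le1$, and $r\ge\varepsilon\beta/2$ for $s\ge1$.

If $|\Delta|>1$, then $|Q(\tilde s)|\le C\delta^4\le c_1\delta^2/2$, which also suffices. ∎

### Stage 3: a convex loss for both curves

Define
$$
f(s)=\frac{e^{-As}-e^{-AS}}A,\qquad G_\sigma(s)=-\frac{e^{-As}p_\sigma(s)}{V_\sigma(s)} .
$$
The functions $p_\sigma$ and $V_\sigma$ have sizes of order $\delta$ and $\delta^2$, and Lipschitz constants $C\delta$ and $C\delta^2$. Hence, with superscripts denoting coordinates,
$$
\|G_\sigma\|\le\frac C\delta,\qquad\|\dot G_\sigma\|\le C\|G_\sigma\|\ \text{ a.e.},\qquad|G_\sigma^a|,|G_\sigma^b|\le\frac{C\beta}{\delta^2}\le\frac18.\tag{13}
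$$
Let $\ell_{\sigma,s}(\theta)$ be the affine function $f(s)+\langle G_\sigma(s),\theta-\Gamma_\sigma(s)\rangle$, evaluated after replacing the coordinate $a$ by $1$. Since $f(s)-f(\tilde s)=e^{-As}q(\tilde s-s)$, Lemma B.2 gives
$$
\ell_{\sigma,s}(\Gamma_{\tilde\sigma}(\tilde s))\le f(\tilde s)-ce^{-An}\big(\min\{(\tilde s-s)^2,1\}+\beta^2\mathbf 1_{\sigma\ne\tilde\sigma}\big).\tag{14}
$$

The maximum of these affine functions thus has subgradient $G_\sigma$ along $\Gamma_\sigma$. NLUL, however, is a sum over examples. We turn the maximum into a sum by using $\xi$ as a threshold variable, as in Rockafellar & Uryasev (2000). Let $j$ range over the pairs $(\sigma,s)$ with $s\in\rho\mathbb Z\cap[0,S]$, and set
$$
L(\theta)=L_0(\theta)+2\omega\sum_j\varphi_\rho(\ell_j(\theta)-\xi).\tag{15}
$$

*Regularity.* At most $Cn/\rho$ terms carry the factor $\omega$, and their arguments have slopes at most $C/\zeta$. Adding the bounds term by term, they contribute at most $Cn\omega/(\rho\zeta)^2\le1/2$ to the norm and to the Lipschitz constant of $\nabla L$. Both quantities are therefore at most $3/2$.

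*Radius.* Let $\theta_\sigma^\star$ be $\Gamma_\sigma(S)$ with $a$ replaced by $1+\zeta$. At this point $\xi=0$ and, by (14), all $\ell_j\le0$. Thus $L(\theta_\sigma^\star)=0=\min L$. The $x$-part of $\theta_\sigma^\star-\theta_0$ has squared norm at most $4n\delta^2=R^2/4$. The remaining part has norm at most $2$. Hence $\|\theta_\sigma^\star-\theta_0\|\le R$.

*Stage 1 is unchanged.* Suppose that $y,w,x$ have their initial values and $|b|\le3/2$. Comparing with $\Gamma_+(0)$ and using (13) and (14), we get $\ell_j\le f(0)+3/8<1$. If also $a\le1$, then $\xi\ge1$, so the added terms and their gradients vanish. Both methods therefore have the same orbits on $L$ as on $L_0$ up to step $T_1$. The same bound gives $L(\theta_0)\le1$ and
$$
L(z_{T_1})\le2\zeta^2+Cn\omega/\rho\le3\zeta^2.\tag{16}
$$

**Lemma B.3.** *For $s\le S-\zeta$, there is a point $\hat\Gamma_\sigma(s)$ that differs from $\Gamma_\sigma(s)$ only in the coordinate $a$ and satisfies*
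$$
\|\nabla L(\hat\Gamma_\sigma(s))-\omega G_\sigma(s)\|\le C\zeta\omega\|G_\sigma(s)\|.
$$
*Its coordinate $a$ lies in $[1,1+\zeta]$ and is $C\zeta$-Lipschitz in $s$.*

*Proof.* Write $\ell_j=\ell_j(\Gamma_\sigma(s))$, and define $\xi(s)$ by
$$
\sum_j(\ell_j-\xi)_+=\frac\rho2\big(1+\zeta G_\sigma^a(s)\big).\tag{17}
$$
The right side lies in $(0,\rho)$. Wherever the left side is positive, its slope in $\xi$ is at most $-1$. The root is therefore unique and lies in $[\max_j\ell_j-\rho,\max_j\ell_j]$. When $s$ changes, the root moves by at most the largest change in an $\ell_j$ plus the change in the right side. By (13), it is $C$-Lipschitz.

By (14), $\max_j\ell_j\le f(s)$. A nearest grid point on the same curve gives $\max_j\ell_j\ge f(s)-C\rho$. Since $\rho/\zeta^2\le f(s)\le1$, we have $\rho\le\xi\le1$. Take $a=1+\zeta(1-\xi)$.

If $j=(\tilde\sigma,\tilde s)$ contributes to (17), then $\ell_j\ge f(s)-C\rho$. By (14),
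$$
\min\{(\tilde s-s)^2,1\}+\beta^2\mathbf 1_{\sigma\ne\tilde\sigma}\le C\zeta^3\le\zeta^2<\beta^2 .
$$
Thus $\tilde\sigma=\sigma$ and $|\tilde s-s|\le\zeta$. By (13), $\|G_\sigma(\tilde s)-G_\sigma(s)\|\le C\zeta\|G_\sigma(s)\|$.

At the chosen point, $\varphi'(1-a)=0$ and $\varphi_\rho'(\xi)=1$. By (17), the weights $2\varphi_\rho'(\ell_j-\xi)$ sum to $1+\zeta G_\sigma^a(s)$. Consequently, $\partial_aL=\omega G_\sigma^a(s)$ exactly. In the other coordinates, $\nabla L$ is $\omega$ times the sum of the contributing vectors $G_\sigma(\tilde s)$ with these weights. This proves the bound. ∎

### Stage 4: each method follows its curve

Take $\sigma=+$ for NGD and $\sigma=-$ for the mean teacher. Define $s_t$ by
$$
\int_0^{s_t}V_\sigma(s)e^{As}\,ds=\omega\gamma t,
$$
up to the first index $T_2$ with $s_{T_2}>S-\zeta$. The increments are at most $C\omega\gamma/\delta^2\le\zeta$, so this is well defined and $s_{T_2}\le S$. Furthermore,
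$$
\gamma(T_1+T_2)\le Cn+Ce^{An}/\omega\le e^{(3A+10)n}\le\tau .
$$
Hence $T_1+T_2\le T$.

Define a reference orbit by $\tilde\theta_t=\tilde z_t=\hat\Gamma_\sigma(s_t)$ for $t<T_2$, and by $\tilde\theta_t=\tilde z_t=\theta_\sigma^\star$ afterwards. For $t<T_2$, Lemma B.3 and (13) give
$$
\gamma\tilde g_t=\int_{s_t}^{s_{t+1}}\frac{V_\sigma(s)e^{As}}\omega\,\tilde g_t\,ds=\int_{s_t}^{s_{t+1}}\big(-p_\sigma(s)+O_\le(C\zeta\delta)\big)\,ds .
$$
Lemma B.3 also gives $\frac d{ds}\nabla\Phi(\hat\Gamma_\sigma(s))=p_\sigma(s)+O_\le(C\zeta)$ almost everywhere. Thus $\|\tilde e_t\|\le C\zeta(s_{t+1}-s_t)$ for $t<T_2-1$. The step to $\theta_\sigma^\star$ has residual at most $C\zeta$, and all later residuals vanish. In total,
$$
\sum_t\|\tilde e_t\|\le Cn\zeta,\qquad\sum_t\gamma\|\tilde g_t\|\le C\delta n\le CR\sqrt n .
$$

We compare this reference with the orbit of the method from step $T_1$ to step $T$. Their initial distance is at most $3\zeta$. By (5) and (16), $\sum_{t\ge T_1}\gamma\|g_t\|^2\le C\zeta^2$. With (2), this bounds the bracket in Lemma A.3 by $Cn\zeta$. By Lemma A.2 and the last display, the exponent in Lemma A.3 is at most $CR\sqrt n$.

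Smoothness gives $\|\nabla L(z_T)\|^2\le2KL(z_T)\le C\zeta^2$. So, by (2), the final iterate is within $C\zeta$ of $z_T$. For small $c_0$, we conclude that
$$
\|\theta_T-\theta_-^\star\|,\ \|\bar\theta_T-\theta_+^\star\|\le Cne^{CR\sqrt n-n}\le e^{-n/2}\le\alpha^2.\tag{18}
$$

### Stage 5: connecting to NLUL

The loss (15) is a finite positive combination of terms $\varphi(\ell(\theta))$ with $\ell$ affine. The function
$$
t\mapsto\frac1N\int_0^1\psi(N(t-u))\,du
$$
has second derivative in $[0,1]$. As $N\to\infty$, it converges uniformly to $\varphi$, and its derivative converges uniformly to $\varphi'$. For fixed $N$, its Riemann sums converge uniformly together with their first two derivatives, because $\psi',\psi'',\psi'''$ are bounded.

Substitute sufficiently fine Riemann sums for $\varphi$ in (15), and round the coefficients finely to positive rationals. We obtain nonnegative convex functions
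$$
L^{(N)}(\theta)=\sum_k\omega_k\psi(h_k(\theta)),\qquad h_k\text{ affine},
$$
such that $L^{(N)}\to L$ pointwise, $\nabla L^{(N)}\to\nabla L$ uniformly, and $\sum_k\omega_k\to0$.

The regularity bounds of Stage 3 were proved term by term, so $L^{(N)}$ satisfies Condition 2.1 with $K=2$ for large $N$. It has radius $R$ at horizon $\tau$, since $L^{(N)}(\theta_+^\star)\to0$.

Form a forget set in which a fraction $\omega_k$ of the examples have log-odds $h_k$, and the rest have constant log-odds. Its NLUL equals $L^{(N)}$ up to an additive constant.

Only finitely many steps are taken, and the updates are continuous. Hence, for large $N$, (18) holds for this NLUL with $2\alpha^2$ on the right. The $w$-coordinates of $\theta_+^\star$ and $\theta_-^\star$ are $2r(S)$ apart, and $r(S)\ge c\alpha$. The $w$-coordinates of $\theta_T$ and $\bar\theta_T$ are therefore at least $r(S)$ apart. By (9), this is the required bound on $\|\theta_T-\bar\theta_T\|$.

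Finally, the log-odds $h_1,\dots,h_8$ of both models lie in $[-3,-1]$, where $\psi''\ge c$. The first identity in (6), applied to the difference of the two models, gives $\mathcal D(\theta_T,\bar\theta_T)\ge c\,r(S)^2$. ∎
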